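# Every Facet of the Flowshop Polyhedron with Setup Times Comes from a Larger Sequencing Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Ríos-Mercado and Bard studied two mixed-integer formulations of the permutation flowshop with sequence-dependent setup times. They showed that facets of the asymmetric traveling salesman polytope, or of the linear ordering polytope, induce facets of the flowshop polyhedron. None of those facets involves a time variable. This paper shows that sequencing polytopes induce *all* the facets once more nodes are allowed. We assume integer data, the triangle inequality, and big-M constants that exceed the length of every cycle through the jobs. For $n$ jobs and $m$ machines, with $m$ and the data bounded by $T$, we construct in polynomial time one affine substitution into the sequencing polytope on $O(mn^2\log T)$ nodes. The facets of that polytope that pass $m+1$ sign tests after substitution describe the flowshop polyhedron completely within its affine hull. We also give a necessary and sufficient facet criterion in terms of one fixed face of the sequencing polytope. For machines with additive setup times, one extra node per machine yields closed-form mixed-integer facets of the linear ordering formulation.

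**Keywords:** flowshop scheduling, setup times, facet-defining inequalities, asymmetric traveling salesman polytope, linear ordering polytope, secret sharing

## 1 Introduction

In the sequence-dependent setup time flowshop (SDST flowshop), $n$ jobs pass through $m$ machines in a common order, and the time needed to prepare a machine depends on both the outgoing and the incoming job. The order is to be chosen so as to minimize the makespan. Such changeovers occur, for example, on printing and circuit board assembly lines [15].

The two usual mixed-integer models combine real starting times with binary sequencing variables. In model A the binary variables range over the vertices of the asymmetric traveling salesman (ATSP) polytope. In model B they range over the vertices of the linear ordering polytope. We call these two families the *sequencing polytopes*. Ríos-Mercado and Bard [15] proved that each facet of the sequencing polytope on the jobs gives a facet of the SDST flowshop polyhedron. These facets have zero coefficients on the starting times and on the makespan, so the result leaves open where the facets that link sequence to time come from.

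Our objective is to extend that theorem to all facets. We assume integer data, the triangle inequality, and big-M constants larger than the length of every cycle through the jobs. Let $T$ bound $m$ and the data. For either model, the main result (Theorem 2) provides an affine map $\varphi$ into the space of the sequencing polytope on $N=O(mn^2\log T)$ nodes, a face $G$ of that polytope, and an affine map $\psi$ in the opposite direction. All are computable in polynomial time, and they have two properties.

- Every facet of the flowshop polyhedron is obtained by substituting $\varphi$ into a facet of the sequencing polytope.
- An inequality defines a facet of the flowshop polyhedron if and only if it passes $m+1$ sign tests and substituting $\psi$ into it gives a facet of $G$.

The number $N$ is linear in the size of the formulation when each coefficient occupies $\Theta(\log T)$ bits. The result is structural: the constant in $N$ is large, and the facets of the sequencing polytopes are themselves not all known. For model B and machines with additive setup times, we also give a direct extension of the theorem of [15]. It uses one extra node per machine and produces facets in closed form (Theorem 3).

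Section 2 states the models, Section 3 reviews earlier work, and Section 4 collects the background. Section 5 proves a general theorem on the sequencing polytopes, and Section 6 contains the results for models A and B.

## 2 Mathematical Formulation

### 2.1 Notation

*Indices and sets.* Machines are indexed by $i\in I=\{1,\dots,m\}$ and jobs by $j,k,l\in J=\{1,\dots,n\}$, where $n\ge2$. We put $J_0=J\cup\{0\}$.

*Input data.* All data are integers.

- $p_{ij}\ge1$ is the processing time of job $j$ on machine $i$.
- $s_{ijk}\ge0$ is the setup time on machine $i$ from job $j$ to job $k$, and $t_{ijk}=p_{ij}+s_{ijk}$.
- $B_{ij}\ge0$ is a lower bound on the starting time of job $j$ on machine $i$. It accounts for the initial setups.
- $A_i$ is the big-M constant of machine $i$.
- $T$ is the largest of $m$, the $A_i$ and the $B_{ij}$.

*Variables.* The vector $y\in\mathbb R^{mn+1}$ consists of the starting times $y_{ij}$ and the makespan $C_{\max}$. The binary variables form the vector $x$, and $z=(x,y)$.

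Two assumptions hold throughout:

$$s_{ijl}\le s_{ijk}+s_{ikl}\qquad\text{for } i\in I \text{ and distinct } j,k,l\in J, \tag{1}$$

$$A_i>t_{ij_1j_2}+\dots+t_{ij_{n-1}j_n}+t_{ij_nj_1}\qquad\text{for } i\in I\text{ and each job sequence }(j_1,\dots,j_n). \tag{2}$$

By (1), the $t_{ijk}$ also obey the triangle inequality. By (2), $n$ and all $t_{ijk}$ are less than $T$.

The constants $A_i$ in [15] satisfy (2), except that equality can occur for $i=1$. In that case we increase $A_1$ by one. Some such precaution is needed: if setups depend only on the incoming job, equality forbids idle time between jobs on machine 1, and model B loses full dimension.

### 2.2 Formulations A and B

Both models minimize $C_{\max}$ subject to

$$y_{ij}+t_{ijk}\le y_{ik}+A_i(1-x_{jk})\qquad i\in I,\ j,k\in J,\ j\ne k, \tag{3.1}$$

$$y_{ij}+p_{ij}\le y_{i+1,j}\qquad i\in I\setminus\{m\},\ j\in J, \tag{3.2}$$

$$y_{mj}+p_{mj}\le C_{\max}\qquad j\in J, \tag{3.3}$$

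$$y_{ij}\ge B_{ij}\qquad i\in I,\ j\in J. \tag{3.4}$$

**Formulation A** has a binary variable $x_{jk}$ for all distinct $j,k\in J_0$, equal to 1 when $k$ directly follows $j$. It also has the assignment equations $\sum_kx_{jk}=\sum_kx_{kj}=1$ for $j\in J_0$.

**Formulation B**, due to Srikar and Ghosh [16], has a binary variable $x_{jk}$ for $j<k$ in $J$, equal to 1 when $j$ comes anywhere before $k$. We write $x_{kj}$ for $1-x_{jk}$.

Processing times are positive, so (3.1) excludes directed cycles among the jobs. Hence in either model a feasible $x$ is the incidence vector $x^\sigma$ of a job sequence $\sigma$. We denote the convex hulls of the feasible sets by $P_A$ and $P_B$.

## 3 Related Research

**Scheduling polyhedra:** The closest work is [15]. It determines the dimensions of $P_A$ and $P_B$, proves the lifting theorem described above, and derives valid mixed-integer cuts. Balas [1] studied the facets of disjunctive scheduling polyhedra in the space of starting times alone. Inequalities that combine starting times with ordering variables appear in Dyer and Wolsey [6] and in the survey of Queyranne and Schulz [14]. Flowshops with additive setups were studied by Szwarc and Gupta [17].

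**Sequencing polytopes:** Billera and Sarangarajan [2] showed that every 0/1-polytope is affinely equivalent to a face of an ATSP polytope, in general one of exponential size. Maksimenko showed that 0/1-polytopes with efficiently recognizable vertices are affine images of faces of cut and traveling salesman polytopes of polynomial size; see [11, 12]. He also realized Boolean quadric polytopes as faces of linear ordering polytopes [13]. Fiorini [7] showed how to turn a given facet of a 0/1-polytope into a facet of an acyclic subgraph polytope, with applications to linear ordering.

These results do not give Theorem 2. Fiorini's procedure starts from a facet that is already known. For an affine image, the facets must be found by eliminating variables, and a facet of the image need not pull back to a facet. We obtain a single polynomial-size representation that is both an image and a section, and in which every face keeps its codimension.

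**Secret sharing:** Our construction borrows from cryptography. We split the wires of a circuit into additive shares as do Ishai, Sahai and Wagner [9], and we verify parities on a graph as in Chaum's protocol [5]. Broadbent and Grilo [4] used proofs whose local marginals do not depend on the witness to show hardness of a quantum marginal problem. We use a classical form of that idea to make every auxiliary coordinate an affine function of $z$.

## 4 Polyhedral Theory Background

Let $\mathrm{ATSP}_N$ be the convex hull of the incidence vectors of directed Hamiltonian cycles on $N$ nodes. Let $\mathrm{LOP}_N$ be the convex hull of the incidence vectors of linear orders on $N$ nodes, again with the convention $X_{kj}=1-X_{jk}$. The symbol $Q_N$ stands for either polytope.

The polytope $\mathrm{LOP}_N$ is full-dimensional. For $N\ge2$, an inequality that defines a facet of $\mathrm{LOP}_N$ also defines a facet of $\mathrm{LOP}_{N+1}$ [8].

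We write $a\prec b$ if node $a$ precedes node $b$. We write $[a,b,c]$ if three nodes occur in one of the orders $abc$, $bca$, $cab$. Each of these conditions defines a face of $\mathrm{LOP}_N$, by equality in $X_{ab}\le1$ and in $X_{ab}+X_{bc}+X_{ca}\le2$, respectively.

The *codimension* of a nonempty face $F$ of a polyhedron $R$ is $\dim R-\dim F$. It equals the dimension of the space of affine functions on $\operatorname{aff}R$ that vanish on $F$.

**Lemma 1** *Let $\psi$ be an affine map of a polyhedron $G$ onto a polyhedron $R$. Let $F$ be a nonempty face of $R$, and let $F'=G\cap\psi^{-1}(F)$. Suppose that each affine function vanishing on $F'$ agrees on $G$ with $g\circ\psi$ for some affine $g$. Then $F$ and $F'$ have the same codimension.*

**Proof:** The linear map $g\mapsto g\circ\psi$ sends affine functions on $\operatorname{aff}R$ that vanish on $F$ to affine functions on $\operatorname{aff}G$ that vanish on $F'$. It is injective because $\psi(G)=R$. It is surjective by the hypothesis and because $\psi(F')=F$. ■

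We also use a standard fact about a connected graph with one bit $\xi_e$ on each edge. The system

$$\sum_{e\ni l}\xi_e=d_l\pmod 2\qquad\text{for all nodes } l \tag{4}$$

is solvable if and only if $\sum_ld_l$ is even. The number of solutions is then independent of the $d_l$.

## 5 Polyhedral Results for the Sequencing Polytopes

In this section $L\ge1$, and $Z\subseteq\{0,\dots,2^L-1\}^d$ is a nonempty set. We are given a Boolean circuit with $\kappa$ gates of fan-in at most two that recognizes $Z$ from binary expansions.

We encode each $z\in Z$ by a random vertex of $Q_N$. The encoding is arranged so that $z$ is an affine function of the vertex, while the *expected* vertex is an affine function of $z$.

### 5.1 A Redundant Representation of Integers

A *digit string* $\beta$ consists of $3L+2$ bits: the binary digits of three integers $U,U',V\in\{0,\dots,2^L-1\}$, and two carry digits $c,c'$. Its value is the linear function

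$$\delta(\beta)=V-U-U'+2^L(c+c').$$

For vectors we concatenate $d$ strings and apply $\delta$ to each. The set $\delta^{-1}(z)$ is understood to contain only 0/1 strings.

**Lemma 2** *Let $z\in\{0,\dots,2^L-1\}^d$.*

*(a) There is a probability distribution on $\delta^{-1}(z)$ under which both carry digits of coordinate $o$ have mean $(2z_o+2^L-1)/2^{L+2}$, and all non-carry digits have mean $1/2$.*

*(b) Every digit takes both values on $\delta^{-1}(z)$.*

*(c) A linear function of $\beta$ that is constant on $\delta^{-1}(z)$ is a linear function of $\delta(\beta)$.*

**Proof:** Since $\delta^{-1}(z)$ is a product over the coordinates, we may take $d=1$. Choose $U$ and $U'$ independently and uniformly. Let $V$ be the remainder and $q\in\{0,1,2\}$ the quotient when $z+U+U'$ is divided by $2^L$. Choose $(c,c')$ uniformly among the pairs of bits with sum $q$.

Then $\delta(\beta)=z$, and $U,U',V$ are uniform and pairwise independent. Taking expectations in $\delta(\beta)=z$ gives (a). All the means lie strictly between 0 and 1, which gives (b).

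For (c), the choice $U=2^L-1$, $U'=1$ gives $q=1$. Exchanging $c$ and $c'$ then shows that they have equal coefficients. Subtract a multiple of $\delta$ to make both coefficients zero. What remains is a combination of pairwise independent unbiased bits with variance zero, so all its coefficients vanish. ■

### 5.2 A System of Local Constraints

Place adders and range tests in front of the given circuit. We obtain a circuit of $O(\kappa+dL)$ NAND and NOT gates that accepts $\beta$ exactly when $\delta(\beta)\in Z$. We may assume that every input feeds a gate and that every NAND gate has two distinct inputs.

Call the inputs and the gate outputs *wires*, and give each wire $v$ a bit $\omega_v$. Correctness of the NAND gates, correctness of the NOT gates, and acceptance are expressed by equations modulo 2 of the respective forms

$$\omega_u\omega_v+\omega_w+1=0,\qquad \omega_u+\omega_w+1=0,\qquad \omega_w+1=0. \tag{5}$$

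The solutions of (5) correspond bijectively to the accepted strings $\beta$.

Replace each $\omega_v$ by the sum of five new bits $\xi_{v1},\dots,\xi_{v5}$, its *shares*. After expansion, each equation in (5) reads $\mu_1+\dots+\mu_M=0$ with $M\in\{31,11,6\}$. Each $\mu_l$ is a monomial of degree at most two and contains at most one share of any wire.

For each equation, arrange nodes $1,\dots,M$ on a circle and join two nodes when their cyclic distance is at most three. This graph stays nonempty and connected when at most four nodes are deleted. Indeed, at most one gap between cyclically consecutive surviving nodes can contain three or more deleted nodes.

Put a new bit $\xi_e$, called a *link*, on each edge. At each node $l$ impose the *check*

$$\sum_{e\ni l}\xi_e=\mu_l\pmod 2. \tag{6}$$

The *scope* of a check is the set of bits that occur in it. A scope has at most eight bits, and every share and link lies in some scope.

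Let $\Omega$ be the set of assignments $\xi$ to the shares and links that satisfy all checks. Adding the checks of one equation recovers that equation. Thus each $\xi\in\Omega$ determines an accepted string $\beta(\xi)$. For an accepted string $\beta$, let $\Omega_\beta=\{\xi\in\Omega:\beta(\xi)=\beta\}$.

**Lemma 3** *For each accepted $\beta$, the set $\Omega_\beta$ is nonempty, and its uniform distribution has the following properties.*

*(a) The quintuples of shares of different wires are independent. Each is uniform among the quintuples of the required parity.*

*(b) For any set of at most four checks, the bits in their scopes are uniformly distributed over the assignments that satisfy those checks. In particular, their distribution does not depend on $\beta$.*

**Proof:** By the fact stated with (4), all choices of shares with the required parities extend to the links in the same positive number of ways. This proves nonemptiness and (a).

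For (b), fix an assignment $\alpha$ to the scopes that satisfies the chosen checks. We count its extensions in $\Omega_\beta$. At most four shares of any wire are fixed. The shares can therefore be completed in a positive number of ways that does not depend on $\alpha$.

Fix one completion. In the graph of each equation, delete the set $\Lambda$ of nodes whose checks were chosen, and move the fixed links to the right-hand sides of the remaining checks. The links leaving $\Lambda$ sum to $\sum_{l\in\Lambda}\mu_l$, so the new right-hand sides sum to $\sum_l\mu_l=0$. The remaining graph is connected. Hence the links can be completed in a positive number of ways that depends neither on $\alpha$ nor on the shares. ■

For each input wire we add one more constraint, called its *reader*. The scope of the reader consists of the five shares of the wire, and all 32 patterns are allowed. Readers do not change $\Omega$. They will make $\beta$ an affine function of the coordinates of $Q_N$.

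### 5.3 Faces of $\mathrm{ATSP}_N$ and $\mathrm{LOP}_N$

For a constraint $c$, whether a check or a reader, and an allowed pattern $\alpha$ on its scope, let $u_{c\alpha}(\xi)$ be 1 if $\xi$ agrees with $\alpha$ and 0 otherwise. For a bit $e$ and $\varepsilon\in\{0,1\}$, let the *literal* $\ell_{e\varepsilon}(\xi)$ be 1 if $\xi_e=\varepsilon$ and 0 otherwise.

We say that a face $G$ of $Q_N$ *realizes* $\Omega$ if there is a bijection $\xi\mapsto X(\xi)$ from $\Omega$ to the vertices of $G$ such that

- (R1) each $u_{c\alpha}(\xi)$ is a coordinate of $X(\xi)$, and
- (R2) each coordinate of $X(\xi)$ depends only on the scope of one constraint, or only on two bits.

The first construction uses the standard three-node switch of Hamiltonicity reductions. Set partitioning polytopes are already known to occur as faces of traveling salesman polytopes [12]. We give a direct proof because we need (R2) and linear size.

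**Proposition 1** *Some face of $\mathrm{ATSP}_N$ with $N=O(\kappa+dL)$ realizes $\Omega$.*

**Proof:** Regard the $u_{c\alpha}$ and $\ell_{e\varepsilon}$ as binary variables, and consider the rows

$$\ell_{e0}+\ell_{e1}=1,\qquad\qquad \ell_{e,1-\varepsilon}+\sum_{\alpha:\ \alpha_e=\varepsilon}u_{c\alpha}=1. \tag{7}$$

There is a row of the first kind for each bit $e$. There is a row of the second kind for each constraint $c$, each $e$ in its scope, and each $\varepsilon$. The rows say that the literals describe an assignment, and that each constraint selects one allowed pattern, which agrees with that assignment. So the binary solutions of (7) correspond bijectively to $\Omega$.

We build a digraph. Create a node $h_\rho$ for each row $\rho$ and a node $h_v$ for each variable $v$. Order these nodes cyclically, and write $h^+$ for the successor of $h$.

For each occurrence of a variable $v$ in a row $\rho$, add three nodes $p,q,r$, the arcs $p\rightleftarrows q\rightleftarrows r$, and the *row arcs* $h_\rho\to p$ and $r\to h_\rho^+$. If the triples of $v$ are numbered $1,\dots,k$, add the arc $h_v\to h_v^+$ and the *chain arcs*

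$$h_v\to r_1,\quad p_1\to r_2,\quad\dots,\quad p_{k-1}\to r_k,\quad p_k\to h_v^+.$$

Let $G$ be the face of the ATSP polytope on which all other arcs are zero.

The only neighbors of $q$ are $p$ and $r$. A tour therefore passes each triple either forward, as $pqr$, or backward, as $rqp$. A forward passage uses both row arcs of the triple and neither chain arc. A backward passage uses both chain arcs and neither row arc.

Consecutive triples of $v$ share a chain arc, so all triples of $v$ are passed in the same direction. Set $v=1$ if that direction is forward and $v=0$ otherwise. The arc $h_v\to h_v^+$ is used exactly when $v=1$. Exactly one arc leaves $h_\rho$, so row $\rho$ holds.

Conversely, a solution of (7) gives a tour. From $h_\rho$ it passes forward through the triple of the one variable of $\rho$ that equals 1. From $h_v$ it goes directly to $h_v^+$ if $v=1$, and backward through all triples of $v$ if $v=0$.

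The two correspondences are mutually inverse. Every arc of the digraph has value $v$ or $1-v$ for some variable $v$, and $h_v\to h_v^+$ has value $v$. This gives (R1) and (R2). Scopes have bounded size, so $N=O(\kappa+dL)$. ■

The second construction records a bit by the order of two nodes, as in [10, 13]. The conditions of type 5 below are those of Maksimenko [13], up to relabeling. They create coordinates that are products of two recorded bits. To obtain (R2), we apply them to literals only.

**Proposition 2** *Some face of $\mathrm{LOP}_N$ with $N=O(\kappa+dL)$ realizes $\Omega$.*

**Proof:** We introduce *items*, each with a value that depends on $\xi$.

- For each pair $(c,\alpha)$ there is a *short* item with value $u_{c\alpha}$.
- For each bit $e$ in the scope of $c$ there is a *long* item *attached* to $(c,\alpha)$, with value $\ell_{e,1-\alpha_e}$.
- For each bit $e$ there are two unattached long items, with values $\ell_{e0}$ and $\ell_{e1}$.

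Give each item $v$ two nodes $a_v,b_v$ and three real numbers $l_v<h_v<r_v$, all distinct. The short items receive pairwise disjoint intervals $[l_v,r_v]\subset(0,1)$. A long item attached to $v'$ has $h_v\in(l_{v'},h_{v'})$. An unattached long item has $h_v\in(0,1)$ outside all the short intervals. Every long item has $l_v=h_v-1$ and $r_v=h_v+1$.

For $\xi\in\Omega$, define the order $X(\xi)$ by placing the nodes on the real line. If $v$ has value 1, put $a_v$ at $h_v$ and $b_v$ immediately after it. If $v$ has value 0, put $b_v$ at $l_v$ and $a_v$ at $r_v$. Thus $X_{a_vb_v}$ is the value of $v$. We use this coordinate to define the value of $v$ in an arbitrary order.

Consider two items $v,v'$ with nodes $a,b$ and $a',b'$. In Table 1, $W$ stands for either $a'b'$ or $b'a'$, and a condition containing $o$ is imposed for both $o=a'$ and $o=b'$.

| Type | Items | Conditions | Orders that satisfy them |
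|---|---|---|---|
| 1 | both short, $r_v<l_{v'}$ | $a\prec o$, $b\prec o$ | $abW$, $baW$ |
| 2 | $v$ long, $v'$ short, $r_{v'}<h_v$ | $[b,o,a]$, $o\prec a$ | $bWa$, $Wab$ |
| 3 | $v$ long, $v'$ short, $h_v<l_{v'}$ | $[b,o,a]$, $b\prec o$ | $bWa$, $abW$ |
| 4 | $v$ attached to $v'$ | $[b,o,a]$, $b\prec a'$, $b'\prec a$ | $bWa$, $b'aba'$ |
| 5 | both long, $h_v<h_{v'}$ | $[a,b,b']$, $[a,a',b']$, $b\prec a'$ | $bb'aa'$, $b'aba'$, $ba'b'a$, $aba'b'$ |

Table 1: *Conditions on a pair of items*

To verify the last column, note that $[b,o,a]$ places $o$ between $b$ and $a$ if $b\prec a$, and outside them if $a\prec b$. In type 5, likewise, $b$ and $a'$ both lie between $a$ and $b'$ if $a\prec b'$, and both lie outside them otherwise.

Impose these conditions on all pairs of items. They define a face that contains every $X(\xi)$. Each listed order is the one that the placement rule assigns to the corresponding two values. Hence a vertex of this face is determined by the values of the items.

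We now pass to a smaller face in three steps. Each step keeps every $X(\xi)$.

1. For each pair of long items that represent opposite literals of one bit, add $b'\prec a$ to the type 5 conditions. This removes only the order in which both values are 1.

2. The sum of the values of such a pair is now at most 1. Set it equal to 1. Both literals of every bit are represented, so at each remaining vertex the long items are the literals of a single assignment $\xi$.

3. By type 4, the short item $(c,\alpha)$ can have value 1 only if all items attached to it have value 0, that is, only if $\xi$ agrees with $\alpha$. So for each $c$ the values of its short items sum to at most 1. Set this sum equal to 1.

At any vertex of the resulting face $G$, we have $\xi\in\Omega$ and the short items have the values $u_{c\alpha}(\xi)$. The vertex is therefore $X(\xi)$. The unattached items show that $\xi\mapsto X(\xi)$ is injective, and the short items give (R1).

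It remains to check (R2). The coordinate within one item depends on one scope or one bit. A coordinate between two items is constant in type 1. It depends on one bit in types 2 and 3, on one scope in type 4, and on at most two bits in type 5. ■

### 5.4 Sections of the Sequencing Polytopes

We can now prove the general theorem.

**Theorem 1** *Let $R=\operatorname{conv}Z$. For either family $Q_N$, one can construct from the circuit, in time polynomial in $\kappa+dL$, a number $N=O(\kappa+dL)$, equations for a face $G$ of $Q_N$, and affine maps $\varphi$ and $\psi$ such that:*

*(a) $\psi(G)=R$, $\varphi(R)\subseteq G$, and $\psi(\varphi(z))=z$ for all $z\in\operatorname{aff}R$;*

*(b) $R=\{z\in\operatorname{aff}R:\varphi(z)\in Q_N\}$;*

*(c) for each nonempty face $F$ of $R$, the codimension of $G\cap\psi^{-1}(F)$ in $G$ equals that of $F$ in $R$.*

**Proof:** Take $G$ from Proposition 1 or 2. Write $E_\beta$ for the average over $\Omega_\beta$. Let $\mathcal H$ be the linear span of the real functions on $\Omega$ that depend only on the scopes of two checks. It contains the constants and all functions of two bits. By Lemma 3(b),

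$$E_\beta[fg]\ \text{ does not depend on }\beta\qquad\text{for all }f,g\in\mathcal H. \tag{8}$$

We write $E[fg]$ for this common value.

(a) The digit $\beta_v(\xi)$ is the sum of the $u_{c\alpha}(\xi)$ over the odd patterns $\alpha$ of the reader $c$ of input $v$. By (R1), there is an affine map $\psi$ with

$$\psi(X(\xi))=\delta(\beta(\xi)).$$

It maps the vertices of $G$ onto $Z$, so $\psi(G)=R$.

Next we compute the average of each coordinate of $X(\xi)$. By (R2), there are two cases.

*Case 1:* The coordinate depends only on the scope of a check or on two bits. By Lemma 3(b), its average is a constant. It is found by enumerating the solutions of at most two checks.

*Case 2:* The coordinate depends only on the shares of an input $v$. By Lemma 3(a), its average is $(1-\beta_v)g_0+\beta_vg_1$, where $g_0$ and $g_1$ are its averages over the even and the odd patterns.

In these formulas replace each $\beta_v$ by its mean from Lemma 2(a), which is affine in $z$. This defines the affine map $\varphi$. Like $G$ and $\psi$, it is obtained in polynomial time.

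For $z\in Z$, the point $\varphi(z)$ is a convex combination of vertices $X(\xi)$ with $\delta(\beta(\xi))=z$. Hence $\varphi(z)\in G$ and $\psi(\varphi(z))=z$. Taking convex and affine combinations proves (a).

(b) Let $z\in\operatorname{aff}R$. Then $\varphi(z)\in\operatorname{aff}G$. If also $\varphi(z)\in Q_N$, then $\varphi(z)\in G$ because $G$ is a face. So $z=\psi(\varphi(z))\in R$. The reverse inclusion is part of (a).

(c) Choose $z\in F\cap Z$, and let $f$ be an affine function that vanishes on $G\cap\psi^{-1}(F)$. View $f$ as a function on $\Omega$. It vanishes on $\Omega_\beta$ for every $\beta\in\delta^{-1}(z)$. By Lemma 1, it suffices to show that $f$ is an affine function of $\delta(\beta(\xi))$.

By (R2), $f$ is a member of $\mathcal H$ plus, for each input $v$, a function of the five shares of $v$. Expand the latter in the basis

$$\chi_{v,S}=(-1)^{\sum_{k\in S}\xi_{vk}},\qquad S\subseteq\{1,\dots,5\}.$$

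If $|S|\le2$, then $\chi_{v,S}\in\mathcal H$. If $|S|\ge3$, then $\chi_{v,S}=(1-2\beta_v)\chi_{v,\bar S}$, where the complement $\bar S$ has at most two elements. Therefore

$$f=f_0+\sum_v\beta_v(\lambda_v+f_v), \tag{9}$$

where $f_0\in\mathcal H$, each $\lambda_v$ is a real number, and each $f_v\in\mathcal H$ is a combination of the $\chi_{v,S}$ with $1\le|S|\le2$.

By Lemma 3(a), the $f_v$ are independent and have mean zero on each $\Omega_\beta$. Multiply (9) by $f_v$ and average. For each $\beta\in\delta^{-1}(z)$ we get

$$0=E[f_0f_v]+\beta_vE[f_v^2].$$

By Lemma 2(b), $\beta_v$ takes both values on $\delta^{-1}(z)$. Hence $E[f_v^2]=0$. By (8) this holds on every $\Omega_\beta$, so $f_v=0$ on all of $\Omega$.

Now (9) shows that $f_0$ equals a constant $\lambda_0$ on one set $\Omega_\beta$. Applying (8) to $(f_0-\lambda_0)^2$ gives $f_0=\lambda_0$ on all of $\Omega$. Thus $f=\lambda_0+\sum_v\lambda_v\beta_v$. The sum is constant on $\delta^{-1}(z)$, so by Lemma 2(c) it is a linear function of $\delta(\beta)$. ■

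## 6 Polyhedral Results for Formulations A and B

In Sections 6.1 and 6.2, $P$ is either $P_A$ or $P_B$. The sequencing polytope on the jobs is denoted by $Q^0$. Thus $Q^0=\mathrm{ATSP}_{n+1}$ in model A and $Q^0=\mathrm{LOP}_n$ in model B.

### 6.1 The $P_A$ and $P_B$ Polyhedra

Theorem 1 concerns bounded sets of integer points, so we first reduce $P$ to such a set. For a sequence $\sigma$, let $Y_\sigma$ be the set of $y$ for which $(x^\sigma,y)$ is feasible. The next lemma is the dimension result of [15], proved here under assumption (2).

**Lemma 4** *For each $\sigma$, some $y$ satisfies (3.1)–(3.4) strictly with $x=x^\sigma$. Consequently $Y_\sigma$ is full-dimensional, and $\operatorname{aff}P=\operatorname{aff}Q^0\times\mathbb R^{mn+1}$.*

**Proof:** Fix $0<\epsilon<1/n$. On machine $i$, set $y_{ik}-y_{ij}=t_{ijk}+\epsilon$ whenever $k$ directly follows $j$.

If $j$ precedes $k$, the triangle inequality gives $y_{ik}-y_{ij}>t_{ijk}$. If $k$ precedes $j$, then $x_{jk}=0$, and by the triangle inequality $y_{ij}-y_{ik}+t_{ijk}$ is at most the cycle length of $\sigma$ plus $n\epsilon$. This is less than $A_i$ by (2) and integrality. So (3.1) holds strictly.

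Adding a constant to all starting times on one machine does not affect (3.1). Suitable constants for machines $1,\dots,m$ in turn, and a large $C_{\max}$, make (3.2)–(3.4) strict. ■

For $h=1,\dots,m+1$, let $r^h$ be the direction that adds 1 to $C_{\max}$ and to every $y_{ij}$ with $i\ge h$. Let $K$ be the cone generated by these directions. We call an inequality $\gamma z\le\gamma_0$ *admissible* if

$$\gamma r^h\le0\qquad h=1,\dots,m+1. \tag{10}$$

Let $L$ be the least integer for which $H=2^L-1$ exceeds $(mn+1)T$. Then $L=O(\log T)$. From now on, $Z$ is the set of feasible integer points with $C_{\max}\le H$, and $R=\operatorname{conv}Z$. All coordinates of these points lie in $\{0,\dots,H\}$.

**Lemma 5** *We have $P=R+K$, $R=\{z\in P:C_{\max}\le H\}$, and $\operatorname{aff}R=\operatorname{aff}P$. An inequality is valid for $P$ if and only if it is admissible and valid for $R$. It defines a facet of $P$ if and only if it is admissible and defines a facet of $R$.*

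**Proof:** By (3.1), a recession direction of $\{x^\sigma\}\times Y_\sigma$ is constant on the starting times of each machine. By (3.2)–(3.4), the recession cone is therefore $K$, for every $\sigma$.

The polyhedron $Y_\sigma$ is pointed. It is given by bounds on single variables and on differences of two variables, with integer right-hand sides of absolute value at most $T$. At a vertex, each variable is connected to a tight lower bound by a path of tight difference constraints. So the vertices are integral, with coordinates at most $(mn+1)T<H$.

Let $\mathcal V$ be the set of all points $(x^\sigma,y)$ with $y$ a vertex of $Y_\sigma$. Then $\mathcal V\subseteq Z$ and $P=\operatorname{conv}\mathcal V+K=R+K$. This also gives the statement on validity.

Now let $z\in P$ have makespan at most $H$. Write $z=\sum_{v\in\mathcal V}\lambda_vv+\tau r$, where the $\lambda_v$ are convex weights, $\tau\ge0$, and $r$ is a convex combination of the $r^h$. Let $C_v$ be the makespan of $v$, and put $\theta=\tau/(H-\sum_v\lambda_vC_v)$. Then $0\le\theta\le1$ and

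$$z=\sum_v\lambda_v\Big[(1-\theta)\,v+\theta\,\big(v+(H-C_v)\,r\big)\Big].$$

Each point $v+(H-C_v)r^h$ belongs to $Z$, so $z\in R$. The reverse inclusion is clear.

Finally, every nonempty face of $P$, including $P$ itself, contains a point of $\mathcal V$, where $C_{\max}<H$. Imposing $C_{\max}\le H$ therefore does not change the affine hull of that face. This proves the remaining statements. ■

### 6.2 Facets of $P_A$ and $P_B$

We come to the main result.

**Theorem 2** *Assume integer data satisfying (1) and (2). Let $P=P_A$ and $Q_N=\mathrm{ATSP}_N$, or let $P=P_B$ and $Q_N=\mathrm{LOP}_N$. One can construct in polynomial time a number $N=O(mn^2\log T)$, equations for a face $G$ of $Q_N$, and affine maps $\varphi$ and $\psi$, with $\psi\circ\varphi$ the identity on $\operatorname{aff}P$, such that the following hold.*

*(a) Let $\pi X\le\pi_0$ range over the facet-defining inequalities of $Q_N$. Then $P$ is the set of points of $\operatorname{aff}P$ that satisfy all the admissible inequalities among*

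$$\pi\varphi(z)\le\pi_0. \tag{11}$$

*Every facet of $P$ is defined by one of them.*

*(b) An inequality $\gamma z\le\gamma_0$ defines a facet of $P$ if and only if it is admissible and $\gamma\psi(X)\le\gamma_0$ defines a facet of $G$.*

*(c) An inequality without time variables defines a facet of $P$ if and only if it defines a facet of $Q^0$.*

**Proof:** The set $Z$ has $d=O(n^2+mn)$ coordinates. To recognize it, a circuit tests that $x$ is binary, tests the assignment equations in model A, and tests the $O(mn^2)$ inequalities (3.1)–(3.4). Each inequality needs $O(L)$ gates, and the total is $\kappa=O(mn^2L)$. Theorem 1 now gives $G$, $\varphi$ and $\psi$ with $N=O(mn^2\log T)$.

(a) By Theorem 1(b), the inequalities (11) describe $R$ within $\operatorname{aff}R=\operatorname{aff}P$. The admissible ones are valid for $P$ by Lemma 5.

Conversely, an inequality that defines a facet of $P$ also defines a facet of $R$. It therefore determines the same half-space of $\operatorname{aff}P$ as one of the inequalities (11). That inequality is then valid for $P$, hence admissible, and it defines the same facet.

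(b) Since $\psi(G)=R$, the inequality $\gamma z\le\gamma_0$ is valid for $R$ exactly when $\gamma\psi(X)\le\gamma_0$ is valid for $G$. In that case the two faces are both empty or, by Theorem 1(c), have equal codimension. Now apply Lemma 5.

(c) The projection $(x,y)\mapsto x$ maps $P$ onto $Q^0$. The preimage of a nonempty face contains some set $\{x^\sigma\}\times Y_\sigma$. By Lemma 4, an affine function that vanishes on this set does not involve $y$. Lemma 1 then shows that the face and its preimage have equal codimension. ■

Part (c) is the lifting theorem of [15] together with its converse, and is included for comparison. Parts (a) and (b) cover every facet, whatever its coefficients on the time variables. Some of the inequalities (11) may be redundant; part (b) says which ones define facets.

**Corollary 1** *In the setting of Theorem 2, let $z\in\operatorname{aff}P$ have $C_{\max}\le H$. Then $z\in P$ if and only if $\varphi(z)\in Q_N$. Any valid inequality for $Q_N$ that $\varphi(z)$ violates gives, after substitution, an inequality that $z$ violates and that holds for all feasible schedules of makespan at most $H$. These include all optimal schedules.*

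**Proof:** Combine Theorem 1(b) with Lemma 5. The optimal makespan is attained in $\mathcal V$, so it is less than $H$. ■

In this range, exact separation for the flowshop thus takes a single call to exact separation for $Q_N$.

### 6.3 Mixed-Integer Cuts

For model B, a much smaller substitution already gives facets with time variables. Call machine $i$ *additive* if there are numbers $s^-_{ij}$ and $s^+_{ik}$ such that $s_{ijk}=s^-_{ij}+s^+_{ik}$ for all distinct $j,k\in J$. This includes zero setups and sequence-independent setups. For an additive machine, define

$$q_{ij}=s^+_{ij}+p_{ij}+s^-_{ij},\qquad D_i=A_i-\sum_{j\in J}q_{ij},\qquad \eta_{ij}=\frac1{D_i}\Big(y_{ij}-s^+_{ij}-\sum_{l\ne j}q_{il}x_{lj}\Big).$$

Every cycle through the jobs has length $\sum_jq_{ij}$, so $D_i>0$ by (2). The quantity $\eta_{ij}$ is a scaled measure of the idle time on machine $i$ before job $j$.

**Theorem 3** *Assume (1) and (2). Let $I'\subseteq I$ be a set of additive machines; the other machines need not be additive. Add to $J$ one node $\bar\imath$ for each $i\in I'$. Suppose that*

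$$\sum_{j<k}\pi_{jk}X_{jk}+\sum_{i\in I'}\sum_{j}w_{ij}X_{\bar\imath j}\le\pi_0, \tag{12}$$

*with $j$ and $k$ ranging over $J$, defines a facet of $\mathrm{LOP}_{n+|I'|}$. Suppose also that $\sum_jw_{ij}=0$ for each $i\in I'$. Then*

$$\sum_{j<k}\pi_{jk}x_{jk}+\sum_{i\in I'}\sum_{j}w_{ij}\eta_{ij}\le\pi_0 \tag{13}$$

*defines a facet of $P_B$.*

**Proof:** Fix a sequence $\sigma$ and a machine $i\in I'$. If $k$ directly follows $j$, then

$$D_i(\eta_{ik}-\eta_{ij})=y_{ik}-y_{ij}-t_{ijk}.$$

If $j$ is the last job and $k$ is the first, then

$$D_i(1+\eta_{ik}-\eta_{ij})=y_{ik}+A_i-y_{ij}-t_{ijk}.$$

The right-hand sides are the slacks of $n$ of the constraints (3.1). Summing these constraints along the cycle from $j$ to $k$ and using the triangle inequality gives (3.1) for any other pair $(j,k)$.

So machine $i$ satisfies (3.1) exactly when $\eta_i=(\eta_{ij})_{j\in J}$ is nondecreasing along $\sigma$ and increases by at most 1 in total. Equivalently, $\eta_i$ is a constant vector plus a convex combination of the indicator vectors of final segments of $\sigma$.

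These indicator vectors are the vectors $(X_{\bar\imath j})_{j\in J}$ obtained by inserting $\bar\imath$ into $\sigma$. The insertions for different machines can be chosen independently. Constant vectors contribute nothing to (13), because $\sum_jw_{ij}=0$. Hence the left-hand side of (13) at a feasible point is a convex combination of left-hand sides of (12) at linear orders. This proves validity.

Conversely, every linear order $X$ on the enlarged node set gives a feasible point with the same left-hand side. Take $x$ from $X$. For $i\in I'$, let $\eta_i$ be $(X_{\bar\imath j})_{j\in J}$ plus a constant. As in Lemma 4, we can make (3.1) strict on the other machines and choose the constants so that (3.2)–(3.4) are strict. In particular, the face $F$ defined by (13) is nonempty and proper.

Use $\eta_{ij}$ in place of $y_{ij}$ as a coordinate for $i\in I'$, and consider an equation that holds on $F$. At a point of $F$ of the kind just constructed, we may perturb $C_{\max}$ and each $y_{ij}$ with $i\notin I'$. We may also add a small constant to any one vector $\eta_i$. All these moves stay in $F$. The equation therefore has the form

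$$\lambda x+\sum_{i\in I'}\sum_j\nu_{ij}\eta_{ij}=\lambda_0,\qquad\text{with }\sum_j\nu_{ij}=0\text{ for each }i\in I'.$$

It follows that $\sum\lambda_{jk}X_{jk}+\sum\nu_{ij}X_{\bar\imath j}=\lambda_0$ at every vertex of the facet defined by (12). The linear ordering polytope is full-dimensional, so $(\lambda,\nu,\lambda_0)$ is a multiple of $(\pi,w,\pi_0)$. Thus $F$ has codimension one. ■

The case $I'=\emptyset$ is the theorem of [15] for model B. The rotation map of Bolotashvili, Kovalev and Girlich [3] supplies an inequality (12) for every facet of $\mathrm{LOP}_n$.

**Corollary 2** *Assume (1) and (2). Let machine $i$ be additive, and let $\pi x\le\pi_0$ define a facet of $\mathrm{LOP}_n$. Then*

$$\sum_{j<k}\pi_{jk}\,(x_{jk}+\eta_{ij}-\eta_{ik})\le\pi_0 \tag{14}$$

*defines a facet of $P_B$.*

**Proof:** By the result of [8] quoted in Section 4, the given inequality defines a facet of the linear ordering polytope on $J\cup\{\bar\imath\}$. Exchanging the block of jobs before $\bar\imath$ with the block after it permutes the vertices of this polytope. This exchange is the affine involution

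$$X_{jk}\mapsto X_{jk}+X_{\bar\imath j}-X_{\bar\imath k},\qquad X_{\bar\imath j}\mapsto1-X_{\bar\imath j}.$$

Hence $\sum_{j<k}\pi_{jk}(X_{jk}+X_{\bar\imath j}-X_{\bar\imath k})\le\pi_0$ also defines a facet. Its coefficients on the $X_{\bar\imath j}$ sum to zero, so Theorem 3 applies. ■

Inequality (14) contains time variables unless $\sum_{k>j}\pi_{jk}=\sum_{k<j}\pi_{kj}$ for every job $j$. For example, on an additive machine $i$ the facet $x_{jk}\le1$ yields

$$y_{ij}+t_{ijk}+\sum_{l\ne j,k}q_{il}\,(x_{jl}+x_{lk}-x_{jk})\le y_{ik}+A_i(1-x_{jk}),$$

which is a facet-defining form of the big-M constraint (3.1).
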